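\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{condition}{Condition}
\def\T{\textnormal{T}}

\title{Limits of optimal integer allocation for block-randomized $2^K$ factorial designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ravichandran, Pashley, Libgober and Dasgupta proposed greedy algorithms for D- and E-optimal allocation in block-randomized $2^K$ factorial experiments, supported by numerical examples. We study how well these algorithms, and any fast replacement, can perform under their criteria. Suppose each treatment needs at least two units per block, and the numbers of factors and blocks are unrestricted. We give a polynomial-time algorithm with E-efficiency at least $3/4$, and prove that no larger constant can be guaranteed in polynomial time unless $\mathrm{FPT}=\mathrm{W}[1]$. Any D-efficiency below $24/25$ can be guaranteed. With a minimum of $\ell$ units, the E-threshold is $(\ell+1)/(\ell+2)$, and the unavoidable loss of D-efficiency has order $\ell^{-2}$ unless $\mathrm{P}=\mathrm{NP}$. The greedy algorithms have no constant guarantee. For two or more blocks holding fixed shares of a growing population, the smallest share being $w$, their worst-case E-efficiency tends to exactly $2\sqrt w/(1+\sqrt w)$. For fixed $K$, their worst-case D-efficiency has order $w^{(1-2^{-K})/2}$.
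\end{abstract}

\section{Introduction}\label{sec:intro}

A $2^K$ factorial experiment compares all combinations of $K$ two-level factors. Its effects can be estimated using only the randomness of the treatment assignment, with no model for the outcomes \citep{DPR,Lu}. The precision of the estimates depends on how many units each combination receives.

\citet{RPLD}, henceforth RPLD, developed A-, D- and E-optimal allocation in this setting. For blocked experiments, their A-optimal integer allocation is exact, by a theorem of \citet{Friedrich} on separable convex minimization. The blocked D- and E-criteria are not separable. For these, RPLD found the optimal proportions under homoscedasticity conditions and proposed greedy algorithms for the general integer problem. They noted that the separable theory does not cover these algorithms, and reported that each matched an exhaustive search in five examples.

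Related work does not settle how well the blocked problems can be solved. Rounding a continuous optimum works well when the sample is large relative to the number of treatments \citep{PR}, which need not hold within the blocks of a factorial experiment. \citet{BX} showed that E-optimal design for general linear models under partition constraints has no useful polynomial-time guarantee unless $\mathrm P=\mathrm{NP}$. Their proof uses freely chosen regression vectors, which are unavailable here.

To motivate the problem, Table~\ref{tab:small} shows an experiment with one factor and two blocks of five units. Each treatment needs two units per block, leaving one spare unit in each block. The greedy E-algorithm gives the spare unit of block 1 to treatment 1. Treatment 2 benefits little from any other unit, and the result is not optimal.

\begin{table}[htbp]
\centering
\caption{A small experiment in which the greedy allocation is not E-optimal}\label{tab:small}
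\begin{tabular}{|l|c|c|c|}\hline
 & Outcome variances & Greedy & E-optimal\\ \hline
Block 1 & $(6,9)$ & $(3,2)$ & $(2,3)$\\
Block 2 & $(5,1)$ & $(2,3)$ & $(3,2)$\\ \hline
E-criterion & & $29/24$ & $28/24$\\ \hline
\end{tabular}
\end{table}

We ask how large this loss can be, and how much of it a better algorithm could avoid. Our main result is that the best E-efficiency that can be guaranteed in polynomial time is exactly $3/4$. This holds with a minimum of two units per cell, unrestricted numbers of factors and blocks, and the standard complexity assumption $\mathrm{FPT}\ne\mathrm W[1]$. To our knowledge, no approximation threshold was previously known for either blocked criterion.

Section~\ref{sec:notation} sets up the problem. Section~\ref{sec:limits} gives the threshold for E-optimality and bounds of matching order for D-optimality. Section~\ref{sec:greedy} determines the worst-case behavior of the greedy algorithms, and Section~\ref{sec:examples} evaluates it for two designs considered by RPLD. Section~\ref{sec:discussion} discusses what remains open. Proofs are in the Supplementary Material.

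\section{Blocked $2^K$ experiments and the efficiency of an allocation}\label{sec:notation}

There are $J=2^K\ge2$ treatment combinations and $N$ units, divided into $H$ blocks of sizes $M_1,\dots,M_H$. Let $S^2_{h,j}$ be the finite-population variance of the potential outcomes in block $h$ under treatment $j$. As in RPLD, these variances are inputs to the design problem. We assume that each treatment has positive variance in at least one block.

Fix an integer $\ell\ge1$ and suppose $M_h\ge\ell J$ for all $h$. An \emph{allocation} is an integer matrix $m=(m_{h,j})$ with
\[
m_{h,j}\ge\ell,\qquad \sum_{j=1}^J m_{h,j}=M_h .
\]
RPLD use $\ell=2$, which permits variance estimation. The $M_h-\ell J$ units of block $h$ left after meeting the minimum are its \emph{spare} units. Treatments are completely randomized within each block, independently across blocks. Write
\[
a_{h,j}=\frac{M_h^2}{N^2}S^2_{h,j},\qquad V_j(m)=\sum_{h=1}^H\frac{a_{h,j}}{m_{h,j}} .
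\]
Any nonnegative matrix $(a_{h,j})$ arises from some table of potential outcomes, so we specify examples through this matrix.

RPLD base their criteria on the identifiable part of the covariance matrix of the estimated factorial effects. By their Lemma 2, its eigenvalues are a common multiple of $V_1,\dots,V_J$. The D- and E-criteria can therefore be written as
\[
\psi_D(m)=\Big\{\prod_{j=1}^J V_j(m)\Big\}^{1/J},\qquad \psi_E(m)=\max_j V_j(m).
\]
The \emph{efficiency} of $m$ under $\psi$ is $\psi^*/\psi(m)$, where $\psi^*$ is the minimum over all integer allocations.

An algorithm \emph{guarantees} efficiency $\alpha$ if it attains at least $\alpha$ for all $K$, $H$, block sizes and rational variances. \emph{Polynomial time} means deterministic time polynomial in $N$ and the number of digits of the variances. Since $H2^K\le N$, such an algorithm has time to examine every block and treatment combination.

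\section{Efficiency attainable in polynomial time}\label{sec:limits}

\subsection{E-optimal allocation}

The lower bound uses the following condition.

\begin{condition}[$\mathrm{FPT}\ne\mathrm W{[1]}$]\label{cond:W}
No algorithm decides whether a graph on $n$ vertices has a clique of size $k$ in time $f(k)n^{c}$, where $f$ is a computable function and $c$ is a constant.
\end{condition}

This is the basic hypothesis of parameterized complexity. It follows from the exponential time hypothesis \citep[Chapters 13 and 14]{Cygan}.

\begin{theorem}\label{thm:E}
Fix $\ell\ge1$.
\begin{itemize}
\item[(a)] The E-algorithm in Figure~\ref{fig:alg} runs in polynomial time and guarantees E-efficiency $(\ell+1)/(\ell+2)$.
\item[(b)] Under Condition~\ref{cond:W}, no polynomial-time algorithm guarantees E-efficiency $\alpha$ for any constant $\alpha>(\ell+1)/(\ell+2)$.
\end{itemize}
\end{theorem}

\begin{figure}[htbp]
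\centering
\caption{Allocation algorithms. Here $\phi$ is the piecewise linear function with $\phi(n)=1/n$ at the positive integers, and $x$ ranges over real matrices with row sums $M_h$.}\label{fig:alg}
\fbox{\begin{minipage}{14.5cm}
\textbf{E-algorithm.} For each positive $\theta$ of the form $a_{h,j}/n$, with $n\in\{\ell,\dots,M_h\}$:
\begin{enumerate}
\item Minimize $\max_j\sum_h a_{h,j}\phi(x_{h,j})$ subject to $x_{h,j}\ge\max\{\ell,\lceil a_{h,j}/\theta\rceil\}$. Skip $\theta$ if this is infeasible.
\item Round $x$ using Lemma~\ref{lem:round}, as described in the proof of Theorem~\ref{thm:E}(a).
\end{enumerate}
Return the best allocation found.

\medskip
\textbf{D-algorithm}, with tolerance $\epsilon>0$.
\begin{enumerate}
\item Minimize $\psi_D(x)$ subject to $x_{h,j}\ge\ell$, to within a factor $1+\epsilon$.
\item Return the A-optimal integer allocation for the variances $S^2_{h,j}/V_j(x)$.
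\end{enumerate}
\end{minipage}}
\end{figure}

\begin{remark}
Part (a) adapts the pruning and rounding methods of \citet{LST} and \citet{ST} for scheduling. The constant has the same source in both parts. Suppose one cell with $\ell+1$ units contributes a fraction $\ell/(\ell+1)$ of $V_j$. Removing one of those units multiplies $V_j$ by $(\ell+2)/(\ell+1)$, unless the treatment is compensated in other blocks. Compensation displaces further treatments, and the displacements form a tree. Part (b) encodes a clique problem in the question of whether this tree can be completed.
\end{remark}

\begin{remark}
Displacement trees are familiar from max-min fair allocation, where they give the max-min degree arborescence problem \citep{BCG,BR}. Our way of counting the leaves below an intermediate node was suggested by the examples of \citet{Bamas}, which build on work of Li and Laekhanukit. Checking a stack through a short random summary goes back to \citet{Blum}. A recent preprint \citep{Barriers} studies approximation barriers for the arborescence problem, fair allocation and scheduling. Our proof is self-contained, and we claim no priority for hardness of the tree problem itself. The contribution of Theorem~\ref{thm:E} is the exact threshold for the design criterion.
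\end{remark}

\subsection{D-optimal allocation}

The D-criterion allows gains and losses from rounding to offset each other across treatments. The unavoidable loss is then of order $\ell^{-2}$, compared with $\ell^{-1}$ for the E-criterion.

\begin{theorem}\label{thm:D}
There is an absolute constant $c>0$ such that the following hold for every fixed $\ell\ge1$.
\begin{itemize}
\item[(a)] For each fixed $\epsilon>0$, the D-algorithm in Figure~\ref{fig:alg} runs in polynomial time and guarantees D-efficiency $\{1-(2\ell+1)^{-2}\}/(1+\epsilon)$.
\item[(b)] Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm guarantees D-efficiency $1-c\ell^{-2}$. This holds even if every block has at most one spare unit.
\end{itemize}
\end{theorem}

\begin{remark}\label{rem:easy}
Both lower bounds use many treatments and many small blocks. For fixed $H$, dynamic programming over the treatments, recording the units used in each block, finds either optimum in polynomial time. For large blocks, rounding suffices. Given a continuous optimum $x$, assign $\ell+\lfloor(1-\ell J/M_h)x_{h,j}\rfloor$ units to each cell and distribute the rest arbitrarily. Each cell gets at least $(1-\ell J/M_h)x_{h,j}$ units, so the efficiency is at least $1-\ell J/\min_hM_h$.
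\end{remark}

\section{Worst-case efficiency of the greedy algorithms}\label{sec:greedy}

The algorithms of RPLD, with no upper bounds on the cells, start from $m_{h,j}=\ell$ and add one unit at a time. Call a block \emph{open} if it has unassigned units. Adding a unit to cell $(h,j)$ lowers $V_j$ by
\[
\Delta_{h,j}=\frac{a_{h,j}}{m_{h,j}(m_{h,j}+1)} .
\]
The greedy D-algorithm chooses a cell in an open block maximizing $\Delta_{h,j}/V_j$. The greedy E-algorithm chooses a treatment with the largest $V_j$, and then an open block maximizing $\Delta_{h,j}$.\footnote{The blocked pseudocode in the arXiv version of RPLD prints $\arg\min$ for the choice of treatment. We read it as $\arg\max$, as in their unblocked algorithm. The literal rule would give every spare unit to one treatment, contrary to their numerical results.} Our results hold for every way of breaking ties.

\begin{theorem}\label{thm:greedy}
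Fix $K\ge1$, $\ell\ge1$, $H\ge2$ and positive rational block shares $w_h=M_h/N$, and let $w=\min_hw_h$. Let $e_E(N)$ and $e_D(N)$ be the infima, over all variances, of the efficiencies of the greedy E- and D-algorithms. Here $N$ ranges over values that give integer block sizes and $wN>\ell J$.
\begin{itemize}
\item[(a)] For E-optimality,
\[
e_E(N)\ge\Big\{1-\frac{J(H+\ell)}{wN}\Big\}\frac{2\sqrt w}{1+\sqrt w},
\qquad \lim_{N\to\infty}e_E(N)=\frac{2\sqrt w}{1+\sqrt w}.
\]
\item[(b)] For D-optimality,
\[
e_D(N)\ge\Big(\frac{\sqrt w}{4J^{5/2}}\Big)^{1-1/J},
\qquad \limsup_{N\to\infty}e_D(N)\le J\,(2\sqrt w)^{1-1/J}.
\]
\end{itemize}
\end{theorem}

\begin{remark}
Both efficiencies can be arbitrarily close to zero, already with one factor and two blocks. They can also approach zero with equal block sizes, by taking $w=1/H$ with $H$ large. The examples keep the variances fixed as $N$ grows, so the loss is not caused by rounding, and by Remark~\ref{rem:easy} it is avoidable. It occurs because the greedy rules fill a block without considering which treatments will need it later.
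\end{remark}

\section{Applications to two experimental designs}\label{sec:examples}

RPLD consider a $2^2$ education experiment from \citet{Angrist}, with blocks of 708 male and 948 female students. Take $\ell=2$. Theorem~\ref{thm:greedy}(a) shows that the greedy E-efficiency exceeds $0.77$ for all variances.

\begin{table}[htbp]
\centering
\caption{Hypothetical variances for the education design, and a competing allocation}\label{tab:edu}
\begin{tabular}{|l|c|c|}\hline
Block & Variances $S^2_{h,j}$ & Allocation\\ \hline
Male & $(6.25,\,0.027,\,0.027,\,0.027)$ & $(699,3,3,3)$\\
Female & $(1,\,0,\,0,\,0)$ & $(942,2,2,2)$\\ \hline
\end{tabular}
\end{table}

The deliberately extreme variances in Table~\ref{tab:edu} nearly attain this bound. While the male block is open, inequality~\eqref{eq:open} below gives $N^2V_1>6770$. Each other treatment starts at $N^2V_j\approx6767$, so it receives no spare male student and stays at that value. The allocation in the table has $N^2\psi_E\approx5436$. The worst-case greedy efficiency for these block sizes therefore lies between $0.77$ and $0.81$.

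RPLD also consider a $2^3$ audit design with two equal blocks. For equal shares the limit in Theorem~\ref{thm:greedy}(a) is $2(\sqrt2-1)\approx0.83$. Both designs have only two blocks, so the exact method of Remark~\ref{rem:easy} applies to them.

\section{Discussion}\label{sec:discussion}

The three criteria of RPLD behave differently in blocked experiments. A-optimal allocation is solved exactly by a greedy algorithm. Under the stated complexity assumptions, polynomial-time D-optimal allocation must lose a fraction of order $\ell^{-2}$ in the worst case, and the threshold loss for E-optimal allocation is exactly $1/(\ell+2)$.

We have not found the best constant in Theorem~\ref{thm:D} or in Theorem~\ref{thm:greedy}(b). Our examples also use very unequal variances, including zeros. Better guarantees may be possible when variance ratios are bounded. Finally, we have kept the criteria of RPLD, which omit the unidentifiable term due to treatment effect heterogeneity.

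\newpage
\appendix
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Proof of results}

\subsection{Proof of Theorem~\ref{thm:E}(a)}

We first give a version of the rounding lemma of \citet{ST}.

\begin{lemma}\label{lem:round}
Let $z\in[0,1]^{H\times J}$ have integer row sums, and let $d_{h,j}\ge0$. One can find in polynomial time a $0$--$1$ matrix $\hat z$ with the same row sums such that
\[
\sum_hd_{h,j}\hat z_{h,j}\le\sum_hd_{h,j}z_{h,j}+\max_hd_{h,j}\qquad\text{for every }j.
\]
\end{lemma}

\begin{proof}
Order the cells of each column by decreasing $d_{h,j}$. Consider the matrices in $[0,1]^{H\times J}$ that have the row sums of $z$, and whose sum over each initial segment of a column is at most the ceiling of the corresponding sum of $z$. This polytope contains $z$. The rows form one laminar family of sets of cells, and the initial segments form another. The incidence matrix of a union of two laminar families is totally unimodular \citep[Chapter 41]{Schrijver}. Hence the vertices are integral, and linear programming finds one, $\hat z$.

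In a given column, write the ordered weights as $d_{(1)}\ge\dots\ge d_{(H)}\ge d_{(H+1)}=0$, and the partial sums of $z$ and $\hat z$ as $Z_s$ and $\hat Z_s$. The weighted sum increases by $\sum_s(d_{(s)}-d_{(s+1)})(\hat Z_s-Z_s)\le d_{(1)}$.
\end{proof}

Since $\phi$ is convex and piecewise linear, step 1 of the E-algorithm is a linear program of polynomial size. Given its solution $x$, put
\[
n_{h,j}=\lfloor x_{h,j}\rfloor,\qquad z_{h,j}=n_{h,j}+1-x_{h,j},\qquad d_{h,j}=\frac{a_{h,j}}{n_{h,j}(n_{h,j}+1)} .
\]
Step 2 applies Lemma~\ref{lem:round} and returns $m_{h,j}=n_{h,j}+1-\hat z_{h,j}$, which is an allocation. The lower bounds on $x$ are integers, so $n_{h,j}\ge\ell$ and $a_{h,j}/n_{h,j}\le\theta$. Thus $d_{h,j}\le\theta/(\ell+1)$, and
\[
V_j(m)=\sum_h\Big(\frac{a_{h,j}}{n_{h,j}+1}+d_{h,j}\hat z_{h,j}\Big)\le\sum_ha_{h,j}\phi(x_{h,j})+\frac{\theta}{\ell+1}.
\]
Let $m^*$ be E-optimal. One of the values tried is $\theta=\max_{h,j}a_{h,j}/m^*_{h,j}\le\psi_E^*$. For this value $m^*$ is feasible in step 1, so the right-hand side is at most $\psi_E^*(\ell+2)/(\ell+1)$. \qed

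\subsection{Proof of Theorem~\ref{thm:E}(b)}

Let $\mathcal G$ be a simple graph on $n$ vertices, and let $k\ge2$. We build a process that checks a clique using a short memory, show that a false claim forces many runs of the process to have the same result, and then convert the process into a blocked experiment. Logarithms are natural. We use Hoeffding's inequality in this form: a sum of $G$ independent indicators exceeds its mean by at least $sG$ with probability at most $\exp(-2s^2G)$, and likewise for falling below its mean.

\paragraph{Step 1: checking a clique with two stacks.}
First push $k$ items onto one stack. Then repeat the following pass until both stacks are empty. Pop the top item of the nonempty stack and call it the \emph{pivot}. Pop the remaining items of that stack one at a time, pushing each onto the other stack. Discard the pivot.

This schedule depends only on $k$. It has $P=k(k+1)/2$ pushes and $P$ pops, which we call its $2P$ \emph{rounds}, and it ends with a pop. Number the pushes $1,\dots,P$ in time order. Let \emph{pop $p$} be the round that removes the item placed by push $p$.

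In every round a vertex of $\mathcal G$ is \emph{named}. The names are \emph{legal} if they obey two rules. A pop of a non-pivot item names a neighbor of the vertex named at the latest pivot pop. A push after the first $k$ names the same vertex as the preceding round.

Pop $p$ is \emph{truthful} if it names the same vertex as push $p$. Legality does not require truthfulness. Every two of the original items are compared when the first of them becomes the pivot. Hence a legal sequence of names with all pops truthful exists if and only if $\mathcal G$ has a $k$-clique.

\paragraph{Step 2: replacing the stacks by short arrays.}
Let $G_1$ be a positive integer to be chosen later, and put $G_p=1000^{p-1}G_1$ and $b=G_P$. We require $b\ge8\log n$. For each $p$, partition the positions $1,\dots,b$ into $G_p$ groups of equal size.

Give each vertex $v$ a word $c(v)\in\{0,1\}^b$, so that the words of distinct vertices differ in at least $b/4$ positions. The words can be chosen one at a time in total time $2^{O(b)}$, because each choice excludes at most a fraction $\exp(-b/8)\le1/n$ of all words.

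Each stack is represented by its own array $y(i,s)\in\mathbb Z_{32}$, with $1\le i\le b$ and $s\in\{0,1\}$, initially zero. In each round, after the vertex is named, a value called the \emph{coin} is supplied. The array of the stack used in that round is then updated as follows.
\begin{itemize}
\item \emph{Push $p$, naming $v$.} The coin is $t_p=(t_{p,g})_g\in\mathbb Z_{32}^{G_p}$. For every group $g$ of the $p$th partition and every position $i$ in $g$, add $t_{p,g}$ to $y(i,c(v)_i)$.
\item \emph{Pop $p$, naming $v'$.} The coin is $i_p=(i_{p,g})_g$, consisting of one position from each group of the $p$th partition. Record the readings
\[
z_{p,g}=y\big(i_{p,g},\,c(v')_{i_{p,g}}\big).
\]
Then, for every group $g$ and every $i$ in $g$, subtract $t_{p,g}$ from $y(i,c(v')_i)$.
\end{itemize}

The \emph{state} before a round consists of the round number, the latest pivot name, the latest name, both arrays, and all earlier coins and readings. It determines which names are legal. Together with a name and a coin, it determines the next state. After the last round we retain only the \emph{result}
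\[
(i_1,z_1,\dots,i_P,z_P).
\]
We have $\sum_pG_p\le2b$ and $\sum_pG_p\log(b/G_p)=O(b)$. There are therefore $2^{O(b)}$ possible states and results, with an absolute implied constant.

Let $y_p$ be the array used by push $p$, just before that push. A truthful pop cancels its push, and each stack is last-in, first-out. This gives the following property.
\begin{quote}
$(*)$ If all pops earlier in time than pop $p$ are truthful, then the array read by pop $p$ is $y_p$ plus the increments of push $p$.
\end{quote}

\paragraph{Step 3: false names force repeated results.}
For $0<\epsilon\le1$, an \emph{$\epsilon$-tree} is a rooted tree with all leaves at depth $2P$, labeled as follows. Every internal node carries a state and one legal name, and the root carries the initial state. The children of a node correspond to distinct coin values, comprising at least a fraction $\epsilon$ of the values possible in that round. Each child carries the ensuing state, or the result if it is a leaf. Names may thus depend on all earlier coins. The \emph{load} of the tree is the largest number of leaves carrying the same result.

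\begin{lemma}\label{lem:tree}
If $\mathcal G$ has a $k$-clique, there is a $1$-tree of load one. Otherwise every $\epsilon$-tree has load at least $\epsilon^{2P}\exp(G_1/256)/(2P)$.
\end{lemma}

\begin{proof}
Suppose there is a clique. Use one legal, truthful sequence of names on every branch, and let $v_p$ be the name at push $p$. By $(*)$,
\[
t_{p,g}=z_{p,g}-y_p\big(i_{p,g},\,c(v_p)_{i_{p,g}}\big).
\]
The array $y_p$ is determined by $t_1,\dots,t_{p-1}$. By induction on $p$, the result determines every coin, so the load is one.

Now suppose there is no clique, and take an $\epsilon$-tree of load $\Lambda\ge1$. Draw all coins independently and uniformly. Let $A$ be the event that they trace a path from the root to a leaf. Then $\Pr(A)\ge\epsilon^{2P}$. Every such path has an untruthful pop. Let $A_p\subseteq A$ be the event that pop $p$ is the earliest one in time.

Call group $g$ of the $p$th partition \emph{stale} if
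\[
z_{p,g}\in\{y_p(i_{p,g},0),\,y_p(i_{p,g},1)\}.
\]
Let $B_p\subseteq A$ be the event that at least $G_p/8$ of these groups are stale. We bound $\Pr(A_p\setminus B_p)$ and $\Pr(B_p)$ separately.

For the first bound, condition on all coins before pop $p$. We may assume that they lead to a node of the tree at which pop $p$ is the earliest untruthful pop, since otherwise $A_p$ cannot occur. The names $v$ and $v'\ne v$ at push $p$ and pop $p$ are now fixed. By $(*)$, group $g$ is stale whenever $c(v)$ and $c(v')$ differ at position $i_{p,g}$. These events are independent across groups. Their average probability is at least $1/4$, because the groups have equal size. Hoeffding's inequality gives
\begin{equation}\label{eq:first}
\Pr(A_p\setminus B_p)\le\exp(-G_p/32).
\end{equation}

For the second bound, condition on all coins before push $p$ and also on all the positions $i_1,\dots,i_P$. We may assume that the coins before push $p$ lead to a node of the tree, which fixes $y_p$. The remaining coins $t_p,\dots,t_P$ are uniform over $32^{G_p+\dots+G_P}$ values.

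We count the results with the given positions and at least $G_p/8$ stale groups. If the readings were chosen uniformly, the groups would be stale independently, each with probability at most $1/16$. By Hoeffding's inequality, there are at most $32^{G_1+\dots+G_P}\exp(-G_p/128)$ such results. Each is carried by at most $\Lambda$ leaves, and each leaf corresponds to one coin sequence. Therefore
\begin{equation}\label{eq:second}
\Pr(B_p)\le\Lambda\,32^{G_1+\dots+G_{p-1}}\exp(-G_p/128)\le\Lambda\exp(-G_p/256),
\end{equation}
using $G_1+\dots+G_{p-1}\le G_p/999$ and $(\log32)/999<1/256$.

Summing \eqref{eq:first} and \eqref{eq:second} over $p$ gives $\epsilon^{2P}\le\Pr(A)\le2P\Lambda\exp(-G_1/256)$.
\end{proof}

\paragraph{Step 4: the blocked experiment.}
Fix $\alpha>(\ell+1)/(\ell+2)$. Choose a positive integer $u$ and a rational $\epsilon\in(0,1)$, depending only on $\alpha$ and $\ell$, such that
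\begin{equation}\label{eq:gap}
\frac{1+1/u}{\alpha}\le T:=1+\frac{1-\epsilon}{\ell+1}.
\end{equation}
Put $U=u^{2P}$. Choose $G_1$ so that
\begin{equation}\label{eq:G}
\epsilon^{2P}\exp(G_1/256)/(2P)>U,\qquad 8\log n\le b\le8\log n+f_0(k),
\end{equation}
for a computable function $f_0$. This is possible because the first inequality does not involve $n$, and $b=1000^{P-1}G_1$.

Create one block for each state and one for each result. For each state and each name legal there, create $U$ treatments. They are the \emph{residents} of that state's block, which is their \emph{home}. The \emph{successors} of such a treatment are the blocks reached from its state and name as the coin ranges over its $d$ possible values. These $d$ blocks are distinct, because states retain all coins and the result retains the coin of the last round. Set
\[
a_{h,j}=\begin{cases}
\ell & \text{if $h$ is the home of $j$},\\
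\ell/\{(\ell+1)d\} & \text{if $h$ is a successor of $j$},\\
0&\text{otherwise}.
\end{cases}
\]
Raise the number of treatments to the next power of two, $J$, by adding treatments with $a_{h,j}=1$ in the block of the initial state and zero elsewhere. These are not residents, and they always have $V_j\le1$.

We specify the block sizes through their spare units. The block of a state has as many spare units as residents, except that the initial block has one fewer. The block of a result has $U$ spare units. By \eqref{eq:G}, both $N$ and the time needed to write down the experiment are at most $f_1(k)n^{O(1)}$, with $f_1$ computable and the exponent independent of $k$.

Call a resident \emph{displaced} if it receives no spare unit at home.

\medskip\noindent\emph{If $\mathcal G$ has a $k$-clique, then $\psi_E^*\le1+1/u$.}
Take a $1$-tree of load one. Its internal nodes carry distinct states, because states retain the coins. At each internal node of depth $s$, displace $u^s\le U$ of the residents with that node's state and name. Give each displaced resident $u$ spare units in each of its successors. Give every other resident one spare unit at home.

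This is feasible. The initial block has one displaced resident. The block of an internal node of depth $s\ge1$ supplies $u^s$ units to residents of its parent and has $u^s$ displaced residents of its own. The block of a result supplies at most $u^{2P}=U$ units, because the load is one. Any remaining units may be assigned arbitrarily. A resident that is not displaced has $V_j\le\ell/(\ell+1)+1/(\ell+1)=1$. A displaced resident has
\[
V_j\le1+\frac{\ell}{(\ell+1)(\ell+u)}\le1+\frac1u .
\]

\noindent\emph{If $\mathcal G$ has no $k$-clique, then $\psi_E^*>T$.}
Suppose some allocation has $\psi_E\le T$. A displaced resident with spare units in a fraction $\rho$ of its successors has $V_j\ge1+(1-\rho)/(\ell+1)$. Hence $\rho\ge\epsilon$. The initial block has a displaced resident. So does every state block that gives a spare unit to a nonresident.

Start with a displaced resident of the initial block and use its name at the root. Take as children the successors in which it has a spare unit. In each child that is a state block, choose a displaced resident and continue. This produces an $\epsilon$-tree. Distinct internal nodes carry distinct states and therefore use distinct treatments. Leaves with the same result thus account for distinct spare units of that result's block, so the load is at most $U$. This contradicts Lemma~\ref{lem:tree} and \eqref{eq:G}.

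\medskip
By \eqref{eq:gap}, an algorithm guaranteeing efficiency $\alpha$ returns an allocation with $\psi_E\le T$ exactly when $\mathcal G$ has a $k$-clique. If it ran in polynomial time, it would decide this in time $f(k)n^{O(1)}$, contradicting Condition~\ref{cond:W}. \qed

\subsection{Proof of Theorem~\ref{thm:D}}

\noindent Part (a): Each $V_j(x)$ is a sum of log-convex functions, so $\log\psi_D(x)$ is convex. Its partial derivatives are bounded by one in absolute value on the feasible polytope. The ellipsoid method therefore performs step 1 in polynomial time, giving a rational $x$ with $\psi_D(x)\le(1+\epsilon)\psi_D^*$. Step 2 minimizes the separable convex function $\sum_jV_j(m)/V_j(x)$. The greedy A-algorithm does this exactly, since it selects the largest available decrements in each block \citep{Friedrich,RPLD}.

Each row of $x$ is a convex combination of integer rows with the same sum, whose entries are the floors or ceilings of its entries. Hence there is a random allocation $\tilde m$ with $E(1/\tilde m_{h,j})=\phi(x_{h,j})$. For an integer $n\ge\ell$ and $0\le s\le1$,
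\[
(n+s)\phi(n+s)=1+\frac{s(1-s)}{n(n+1)}\le\kappa:=\frac{(2\ell+1)^2}{4\ell(\ell+1)} .
\]
Thus $E\{V_j(\tilde m)\}\le\kappa V_j(x)$. By the arithmetic--geometric mean inequality, the output $m$ satisfies
\[
\frac{\psi_D(m)}{\psi_D(x)}\le\frac1J\sum_j\frac{V_j(m)}{V_j(x)}\le\frac1J\sum_j\frac{E\{V_j(\tilde m)\}}{V_j(x)}\le\kappa .
\]
Since $1/\kappa=1-(2\ell+1)^{-2}$, the claim follows. \qed

\medskip
\noindent Part (b): We use the following result of \citet{Petrank} on bounded three-dimensional matching. There are constants $B\ge1$ and $0<\delta<1$ with this property. Given a family of triples on $3n$ elements, each element lying in at most $B$ triples, it is NP-hard to distinguish whether the family contains $n$ disjoint triples or at most $(1-\delta)n$ disjoint triples.

Let the family have $Q\le Bn$ triples. Create a treatment for each triple, and a block with one spare unit for each element. Put $a_{h,j}=1$ if element $h$ lies in triple $j$, and zero otherwise. Pad the number of treatments to a power of two, $2\le J\le2Bn$. The added treatments have positive variance only in one extra block with no spare units, so their $V_j$ are constant.

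If triple $j$ receives the spare units of $s_j$ of its elements, then $\log V_j=g(s_j)-\log\{\ell(\ell+1)\}$, where $g(s)=\log(3\ell+3-s)$. Put $\eta=(3\ell+3)^{-2}$ and $\gamma=\{g(0)-g(3)\}/3\ge\eta$. Since $g''\le-\eta$ on $[0,3]$,
\[
g(s)\ge g(0)-\gamma s+\eta\,s(3-s)/2 .
\]
If there are $n$ disjoint triples, some allocation has $\sum_jg(s_j)=Qg(0)-3n\gamma$.

In the other case, take any allocation. Let $W=3n-\sum_js_j$, and let $R$ count the triples with $s_j\in\{1,2\}$. The triples with $s_j=3$ are disjoint, so $W+2R\ge3\delta n$. Consequently
\[
\sum_jg(s_j)-\{Qg(0)-3n\gamma\}\ge\gamma W+\eta R\ge\tfrac32\eta\delta n .
\]
Dividing by $J$ shows that $\log\psi_D$ exceeds the value attainable in the first case by at least $\delta/\{12B(\ell+1)^2\}\ge2c\ell^{-2}$, where $c=\delta/(96B)$. Since $1-c\ell^{-2}>\exp(-2c\ell^{-2})$, an algorithm guaranteeing efficiency $1-c\ell^{-2}$ distinguishes the two cases. \qed

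\subsection{Proof of Theorem~\ref{thm:greedy}}

Write $r_{h,j}=\sqrt{a_{h,j}}$ and $R_j=\sum_hr_{h,j}$. Let $\mathbf B$ be the $H\times J$ matrix with entries $\beta_{h,j}=r_{h,j}/\sqrt{M_h}$. Number the blocks so that $w_1=w$. All blocks are initially open, and no $V_j$ increases during either algorithm. Both examples use the following lemma.

\begin{lemma}\label{lem:open}
Under either greedy algorithm, if $r_{1,j}>0$ and block 1 is open, then
\begin{equation}\label{eq:open}
V_j\ge\frac{R_j^2}{(m_{1,j}+1)R_j/r_{1,j}+\ell H}.
\end{equation}
\end{lemma}

\begin{proof}
If $m_{h,j}>\ell$, the latest unit in that cell was added when $\Delta_{h,j}\ge\Delta_{1,j}$. Hence $a_{h,j}/(m_{h,j}-1)^2\ge a_{1,j}/(m_{1,j}+1)^2$. For every $h$ it follows that $m_{h,j}\le(m_{1,j}+1)r_{h,j}/r_{1,j}+\ell$. Sum over $h$ and use the Cauchy--Schwarz bound $V_j\ge R_j^2/\sum_hm_{h,j}$.
\end{proof}

\noindent Part (a), guarantee: Let $\lambda$ be the largest eigenvalue of $\mathbf B\mathbf B^\T$. Eigenvalues play a similar role in equal-precision survey allocation \citep{WW}. For any allocation and any unit vector $\xi\in\mathbb R^J$, the Cauchy--Schwarz inequality gives
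\[
\psi_E\ge\sum_h\sum_j\frac{\xi_j^2a_{h,j}}{m_{h,j}}\ge\sum_h\frac{(\sum_j\xi_jr_{h,j})^2}{M_h}=\|\mathbf B\xi\|^2 .
\]
Thus $\psi_E^*\ge\lambda$.

We may assume $wN>J(H+\ell)$. Let $h$ be the first block to fill, and let $v$ be the value of $\psi_E$ at that moment. The final value is at most $v$. Suppose treatment $j$ received a spare unit in block $h$, and consider the last such step, which raised its count from $n$ to $n+1$. Just before that step, all blocks were open, $V_j\ge v$, and $\Delta_{g,j}\le\Delta_{h,j}$ for every block $g$. Also
\[
\frac{a_{g,j}}{m_{g,j}}=\frac{a_{g,j}}{m_{g,j}+1}+\Delta_{g,j}\le r_{g,j}\sqrt{\Delta_{g,j}}+\Delta_{g,j}.
\]
Sum over $g$, and use $\sqrt{\Delta_{h,j}}\le r_{h,j}/n$ and $\Delta_{h,j}\le V_j/n$. This gives $nV_j\le r_{h,j}R_j+HV_j$. The final counts in block $h$ therefore satisfy
\[
m_{h,j}\le r_{h,j}R_j/v+H+\ell ,
\]
and this also holds for treatments that received no spare unit there.

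Let $\mu=(\sqrt{M_1},\dots,\sqrt{M_H})^\T$, which has norm $\sqrt N$. The matrix $\mathbf B\mathbf B^\T-(\lambda/2)\mathbf I$ has operator norm at most $\lambda/2$. Summing the last display over $j$ gives
\[
v\{M_h-J(H+\ell)\}\le\sqrt{M_h}\,(\mathbf B\mathbf B^\T\mu)_h\le\frac\lambda2\sqrt{M_h}\,\big(\sqrt{M_h}+\sqrt N\big).
\]
The efficiency is at least $\lambda/v$, and $M_h\ge wN$, so the stated inequality follows.

\medskip
\noindent Part (a), example: Consider the profile
\begin{equation}\label{eq:profile}
r_{1,j}=w+\sqrt w,\qquad r_{h,j}=w_h\quad(h\ge2).
\end{equation}
It has $R_j=1+\sqrt w$, $R_j/r_{1,j}=1/\sqrt w$ and $\sum_ha_{h,j}/w_h=2(1+\sqrt w)$. Give it to treatment 1. For $j\ge2$, put $r_{1,j}=\eta$ and $r_{h,j}=0$ for $h\ge2$, where $0<\eta<w/J$ is fixed.

While block 1 is open we have $m_{1,1}+1\le wN$, so Lemma~\ref{lem:open} gives
\[
V_1\ge v_0:=\frac{(1+\sqrt w)^2}{\sqrt w\,N+\ell H}.
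\]
Treatment 2 can gain a unit in block 1 only when $\eta^2/m_{1,2}\ge v_0$. It therefore finishes with $m_{1,2}\le\eta^2/v_0+\ell$. The greedy allocation thus satisfies $\liminf N\psi_E\ge(1+\sqrt w)^2/\sqrt w$.

For comparison, give each treatment $j\ge2$ exactly $\lfloor\eta N\rfloor$ units in block 1 and $\ell$ units in the other blocks. Give the rest to treatment 1. This is an allocation for large $N$, and
\[
N\psi_E\to\max\Big\{\eta,\ \frac{(w+\sqrt w)^2}{w-(J-1)\eta}+1-w\Big\}.
\]
The limit tends to $2(1+\sqrt w)$ as $\eta\to0$. Hence $\limsup e_E(N)\le2\sqrt w/(1+\sqrt w)$, which matches the guarantee. \qed

\medskip
\noindent Part (b), guarantee: Rescaling a column of $(a_{h,j})$ changes neither the D-efficiency nor the scores $\Delta_{h,j}/V_j$. We may therefore assume that the columns of $\mathbf B$ have norm one. Then $R_j\le\sqrt N$, every allocation has $V_j\ge1$, and $\psi_D^*\ge1$. Let $\underline V\ge1$ be the smallest $V_j$ in the final greedy allocation.

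For each block $h$, choose a treatment $j_h$ whose final count there is at least $M_h/J>\ell$. Let $s_h$ be the step that adds the last unit to that cell. The winning score $\rho_h$ at step $s_h$ satisfies
\[
\rho_h\le\frac{2J^2\beta_{h,j_h}^2}{M_h\underline V}.
\]
Just before this step, every open block $g$ and every treatment $j$ satisfy
\begin{equation}\label{eq:cell}
\frac{a_{g,j}}{m_{g,j}}\le r_{g,j}\sqrt{2\Delta_{g,j}}\le r_{g,j}\sqrt{2\rho_hV_j}.
\end{equation}
All blocks are open just before the earliest of the steps $s_h$. Summing \eqref{eq:cell} over $g$ at that time gives $V_j\le2N\rho_h\le4J^2/(w\underline V)$ for every $j$, and this bound on $V_j$ persists afterwards.

Now apply \eqref{eq:cell} with $g=h$ at each step $s_h$. The final contribution of block $h$ to $V_j$ is at most $4J^2\beta_{h,j}\beta_{h,j_h}/(\sqrt w\,\underline V)$. Since $\sum_h\beta_{h,j}^2=1$ and $\sum_h\beta_{h,j_h}^2\le J$, the Cauchy--Schwarz inequality shows that the final values satisfy
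\[
V_j\le C/\underline V,\qquad C=4J^{5/2}/\sqrt w .
\]
One of them equals $\underline V$, so $\prod_jV_j\le C^{J-1}\underline V^{\,2-J}\le C^{J-1}$. The efficiency is therefore at least $C^{-(1-1/J)}$.

\medskip
\noindent Part (b), example: Put $r_{1,1}=1$ and $r_{h,1}=0$ for $h\ge2$. Give every treatment $j\ge2$ the profile \eqref{eq:profile}. While block 1 is open, cell $(1,1)$ has score $1/(m_{1,1}+1)\ge1/(wN)$. If a cell $(1,j)$ with $j\ge2$ is raised from $n$ to $n+1$, Lemma~\ref{lem:open} therefore gives
\[
\frac1{wN}\le\frac{\Delta_{1,j}}{V_j}\le\frac{\sqrt w}{n}+\frac{w\ell H}{n(n+1)}.
\]
Hence $n\le w^{3/2}N+O(\sqrt N)$. The greedy allocation thus has $NV_1\ge1/w$ and $\liminf NV_j\ge(1+\sqrt w)^2/\sqrt w$ for $j\ge2$.

An allocation that is as balanced as possible within each block has $NV_1\to J/w$ and $NV_j\to2J(1+\sqrt w)$ for $j\ge2$. Comparing geometric means gives
\[
\limsup_{N\to\infty}e_D(N)\le J\Big(\frac{2\sqrt w}{1+\sqrt w}\Big)^{1-1/J}\le J(2\sqrt w)^{1-1/J}. \qed
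\]

\end{document}
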